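# Sparsity and the Worst Case of a Direct Active Set Algorithm for Convex Quadratic Programs with Simple Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the active set algorithm of Coleman and Hulbert, the graph of the Hessian bounds the cost of each step. We study how far it also bounds the number of iterations, for positive definite Hessians in exact arithmetic. Suppose the graph is connected and has $n$ vertices, and let $\ell$ be the largest number of leaves in a spanning tree. Under every rule for selecting the one variable to free, there are at most $n^{O(\ell^2)}$ iterations, whatever the numerical data. Conversely, every such graph with $\ell\ge4$ carries a problem on which some admissible sequence of selections takes at least $2^{\lfloor \ell/4\rfloor}$ iterations. Hence, on a minor-closed class of graphs, all rules are polynomial if and only if the class omits a star. For the largest gradient rule of Coleman and Hulbert, we find the exact bandwidth threshold: tridiagonal problems take $O(n^3)$ iterations, while pentadiagonal problems can take $2^{(n+1)/4}-1$.

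**Keywords:** quadratic programming, active set methods, simple bounds, sparse matrices, worst case complexity, maximum leaf number

**Subject Classification:** AMS/MOS: 90C20, 90C60, 65K05, 65F50

## 1 Introduction

### 1.1 The problem

Our subject is the number of iterations an active set method needs to solve

$$\min\; q(x)=\tfrac12x^TAx+b^Tx,\qquad l\le x\le u, \tag{1}$$

where $A$ is a sparse symmetric positive definite matrix of order $n\ge2$, and $l<u$. Coleman and Hulbert [5] showed that all factorizations in their algorithm *GSA* fit in the storage for one Cholesky factor of $A$. The cost of a step can therefore be bounded from the graph of $A$ alone. Their convergence proof, however, gives only the exponential bound that comes from counting active sets. We ask for which graphs this can be improved to a polynomial bound.

As outlined in [5, Figure 1], each iteration of *GSA* frees one variable whose gradient component has the wrong sign. Let $T(G)$ be the largest number of iterations, over all problems (1) whose Hessian has graph $G$ and all such selections. For connected $G$, let $\ell$ be the largest number of leaves in a spanning tree. We prove that

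$$2^{\lfloor \ell/4\rfloor}\;\le\;T(G)\;\le\;n^{O(\ell^2)}, \tag{2}$$

where the lower bound requires $\ell\ge4$. Thus exponentially long runs occur even for arrowhead matrices, which can be factored without fill. On the other hand, the subdivisions of any fixed graph have a polynomial bound that is independent of conditioning. Its exponent must grow with $\ell$, since some trees have $T(G)\ge(n/2\ell)^{\ell/2-2}$.

These lower bounds select the variable adversarially. The implementation in [5] selects the largest gradient component. For that rule, with the starting point of [5], we give an exponential pentadiagonal example. No narrower band is possible, because every rule takes $O(n^3)$ iterations on tridiagonal problems.

Exponential examples for pivoting methods go back to Klee and Minty [10], and ours share their recursive pattern. De Loera, Haddock and Rademacher [6] gave one for Wolfe's method. Disser and Mosis [8] treated many more rules, as well as the Lawson–Hanson algorithm for nonnegative least squares. Their Hessians are singular and structurally dense. Bach et al. [2] proved an exponential bound for all rules, for concave minimization over general polytopes. Del Pia and Khajavirad [7] solve bound constrained quadratic programs on forests in strongly polynomial time, by dynamic programming. These results do not relate the length of an active set run to the graph of the Hessian.

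Kaznatcheev, Cohen and Jeavons [9] asked the analogous question for discrete local search. They found quadratic bounds on Boolean trees, and exponential runs on ternary paths and on Boolean graphs of pathwidth two. Cohen et al. [4] obtained exponential runs from a star of gadgets. For tridiagonal $A$, an iteration of *GSA* resembles the vertex release of Avvakumov and Nivasch [1], who proved termination for every order of release and studied crossing numbers under curve shortening. We also count crossings. The main difficulty in (2) is that a path of $G$ gains crossings when its ends move, so one path can repeatedly undo the progress of another.

The remainder of this section describes the algorithm. Section 2 constructs the examples. Section 3 represents paths of $G$ as strings in the plane and settles the tridiagonal case. Section 4 proves the upper bound in (2), and Section 5 lists what remains open.

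### 1.2 Notation and Background

We write $g=Ax+b$ and $\|d\|_A^2=d^TAd$. The graph of $A$ has an edge $ij$ when $i\ne j$ and $a_{ij}\neq0$. All arithmetic is exact.

The algorithm holds a set $B$ of *bound* variables at specified bounds. The others form the *free* set $F$. The *target* $x(B)$ minimizes $q$ with the variables in $B$ fixed and the others unconstrained. A feasible target is a *stationary point*. A *step* moves straight toward the target. It stops on arrival, or when a free variable is about to leave its interval, in which case that variable is bound. A variable is *wrong* if it is at its lower bound with $g_i<0$, or at its upper bound with $g_i>0$.

*GSA* starts at the center of the box with $B=\emptyset$ and steps until it reaches a stationary point. Each *iteration* then frees one wrong variable $t$ and steps until the next stationary point. Ties may be handled arbitrarily: any variable at a bound may be bound, except $t$ before it has moved. Since [5] scales the box to $[-1,1]^n$, its *largest gradient rule* selects the wrong variable that maximizes $(u_i-l_i)|g_i|$.

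We regard a run as a continuous, piecewise linear motion with velocity $\dot x$.

**Lemma 1.1** *During an iteration, $g_i=0$ for all free $i\ne t$, and $g_i\dot x_i\le0$ for all $i$. The iteration lowers $q$ by some $D>0$, and any two points $x,\hat x$ on its path satisfy $\|x-\hat x\|_A^2\le2nD$.*

Proof: Initially $g_F=\gamma e_t$ with $\gamma\ne0$. A step $\alpha s$, where $s=-A_F^{-1}g_F$ and $0\le\alpha\le1$, multiplies $g_F$ by $1-\alpha$. So $g_F$ keeps this form until the iteration ends, and $\gamma s_t=-\gamma^2(A_F^{-1})_{tt}<0$. In particular, $t$ does not block at its starting bound, and some step has positive length. There are at most $n$ steps, and each lowers $q$ by $(\alpha-\alpha^2/2)\|s\|_A^2\ge\frac12\|\alpha s\|_A^2$. The Cauchy–Schwarz inequality gives the last claim. ■

## 2 Problems with Long Runs

### 2.1 Controlling the First Steps

In our examples each variable has at most one bound, and we complete the box as follows. List the constrained variables as $v_1,v_2,\dots$, and give $v_j$ a second bound at distance $2K^j$ from the first. Give each remaining variable the interval $[-K,K]$.

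The targets defined by the original bounds are finite in number and independent of $K$. For large $K$ they lie strictly inside the added bounds. The iterates of *GSA* are convex combinations of these targets and the center, so they never reach an added bound.

**Lemma 2.1** *Suppose that, for $j=1,\dots,p$, the target $x(\{v_1,\dots,v_{j-1}\})$ violates the bound of $v_j$. For large $K$, the first $p$ steps of GSA bind exactly $v_1,\dots,v_p$.*

Proof: We show by induction that, before step $j$, the distance of $v_i$ from its bound is $\Theta(K^{i-j+1})$ for every $i\ge j$. This holds at the center. In step $j$, the variable $v_j$ reaches its bound when the remaining fraction of the step is $\Theta(1/K)$. At that moment each $v_i$ with $i>j$ is at distance $\Theta(K^{i-j})+O(1)>0$. ■

### 2.2 Graphs with Many Leaves

We begin with a star. Fix $k\ge0$, an even $r\ge2$, and $n\ge 2kr+5$ with $n>r$. Put $R=2n^2$ and $\beta=R^{k+3}$. The hub $y$ is unconstrained, and

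$$q=\tfrac12y^2-\beta y+\tfrac12\sum_i(z_i-y)^2 .$$

For each *level* $j=1,\dots,k$ there is a group of $r$ *upper tokens* $z_i\le R^j$ and a group of $r$ *lower tokens* $z_i\ge-R^j$. There are four more leaves,

$$v_1\le2R^{k+1},\qquad v_2\le-2\beta,\qquad v_3\ge-R^{k+1},\qquad v_4\ge\beta .$$

We count $v_1$ and $v_3$ as tokens of level $k+1$. Let $c_i$ denote the bound of leaf $i$. At $x(B)$, the free leaves equal $y$, the bound leaves have $g_i=c_i-y$, and

$$y=\frac{\beta+\sum_{i\in B}c_i}{1+|B|}. \tag{3}$$

For $\delta\in\{-1,0,1\}$, call $B$ *$(j,\delta)$-balanced* if it contains $v_2$ and $v_4$, and the bounds of its tokens of level at least $j$ sum to $\delta R^j$. Then $v_2$ and $v_4$ cancel $\beta$ in (3), and the lower levels contribute at most $2rR^{j-1}$ in absolute value. The denominator lies between $3$ and $n$. Hence

$$|y|<R^j,\qquad\text{and}\qquad \delta y>rR^{j-1}\ \text{ if }\delta\ne0. \tag{4}$$

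So the target of a $(j,\delta)$-balanced set has two properties.

* **(A)** Among tokens of level at least $j$, the bound ones are wrong and the free ones are strictly feasible.
* **(B)** If $\delta=1$ and an upper token of level below $j$ is free, the target is infeasible. The same holds for $\delta=-1$ and lower tokens.

**Lemma 2.2** *On this problem, GSA has a run of at least $4(r/2+1)^k-2$ iterations.*

Proof: By (3), the variables $v_1,\dots,v_4$ satisfy the hypothesis of Lemma 2.1. The first stationary point is therefore $(k+1,1)$-balanced, and by (B) all its upper tokens are bound.

Suppose we free a token of level $j$, and the bound set is balanced at level $j$ both before and after its removal. By (A), this selection is admissible, and the iteration binds no token of level $j$ or higher. By (B), if the new $\delta$ is $1$, the iteration ends with all upper tokens of lower levels bound. If it is $-1$, the same is true of the lower tokens.

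Free $v_1$ and then $v_3$, so that $\delta$ becomes $-1$ and then $0$. All tokens of levels $1,\dots,k$ are now bound.

We define a procedure *Clear*$(j)$. It starts with all tokens of levels at most $j$ bound and with the higher levels contributing zero to the numerator of (3). It ends with all those tokens free. *Clear*$(0)$ does nothing. *Clear*$(j)$ calls *Clear*$(j-1)$ and then repeats the following $r/2$ times.

1. Free four tokens of level $j$ in the order upper, lower, lower, upper.
2. Call *Clear*$(j-1)$.

In the first part $\delta$ takes the values $-1,0,1,0$, so all lower levels are bound again when the second part begins. The number of iterations satisfies $I_j=(r/2+1)I_{j-1}+2r$, and so $I_k=4(r/2+1)^k-4$. ■

**Theorem 2.3** *If $G$ has a spanning tree with $\ell\ge4$ leaves, then $T(G)\ge2^{\lfloor\ell/4\rfloor}$. The Hessian can be taken to have nonpositive off-diagonal entries.*

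Proof: Take $r=2$ and $k=\lfloor\ell/4\rfloor-1$. Give $4k+4$ leaves of the tree the bounds above. The other vertices are unconstrained and form a subtree. Let $o$ be one of them, and set

$$q=\tfrac12x_o^2-\beta x_o+\tfrac12\sum_{ij\in E(G)}\omega_{ij}(x_i-x_j)^2 .$$

Here $\omega_{ij}$ is $1$ on the tree edges at the chosen leaves, $1/\eta$ on the other tree edges, and $\eta$ on the remaining edges. The Hessian is positive definite and has graph $G$.

As $\eta\to0$, the penalty terms force the unconstrained variables to a common value. Each target converges to the corresponding target of the star, and so does its gradient at the chosen leaves. Properties (A) and (B) and the hypothesis of Lemma 2.1 amount to finitely many strict inequalities in these quantities. They therefore hold for small $\eta>0$. Choosing $K$ afterwards, we obtain from the proof of Lemma 2.2 at least $2^{k+2}-2\ge2^{k+1}$ iterations. ■

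A whole group of tokens can also be placed on one path.

**Theorem 2.4** *For $k\ge1$ and even $r\ge2$, there is a tree $G$ with $n=2kr+5$ vertices and $\ell=2k+4$ leaves such that $T(G)\ge(r/2+1)^k\ge(n/2\ell)^{\ell/2-2}$.*

Proof: Let $\gamma_i=1+\frac12+\dots+\frac1i$, with $\gamma_0=0$. Put $\xi_i=1/\gamma_i$ for $1\le i\le r$, and $\xi_{r+1}=0$. Replace the upper group of level $j$ by a path $z_1,\dots,z_r,z_{r+1}=y$, with objective terms and bounds

$$\frac12\sum_{i=1}^r\frac{(z_{i+1}-z_i)^2}{\xi_i-\xi_{i+1}},\qquad z_i\le i\,\xi_iR^j .$$

Treat the lower groups in the same way, with $z_i\ge-i\xi_iR^j$.

Suppose $z_1,\dots,z_i$ are bound in an upper path and its other tokens have zero gradient. The points $(\xi_{i'},z_{i'})$ with $i'>i$ then lie on the line through $(0,y)$ of slope $iR^j-\gamma_iy$. This has three consequences.

* The path contributes $iR^j$ to the numerator of (3) and $\gamma_i\le i$ to the denominator. So (4) still holds.
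* A token $z_{i'}$ with $i'>i$ is strictly feasible exactly when $(\gamma_{i'}-\gamma_i)y<(i'-i)R^j$. As $y$ rises, $z_{i+1}$ alone is the first to reach its bound, at $y=(i+1)R^j$.
* If $i\ge1$, the gradient at $z_i$ is $\gamma_i(iR^j-y)$.

Thus (A) and (B) hold, provided that in each path we free only the bound token nearest the hub. In Lemma 2.1, list the upper paths after $v_4$, each in the order $z_1,\dots,z_r$. The first stationary point then has exactly $v_1,\dots,v_4$ and the upper paths bound. By Lemma 1.1 and the second consequence, the bound tokens of each path remain an initial segment thereafter. The proof of Lemma 2.2 now applies. ■

### 2.3 The Largest Gradient Rule

**Theorem 2.5** *For every $n=4k+3$, there is a positive definite pentadiagonal problem on which GSA with the largest gradient rule takes $2^{k+1}-1$ iterations.*

Proof: Order the variables as $x_1,x_2,z_0$, followed by the *stages* $(f_j,d_j,w_j,z_j)$ for $j=1,\dots,k$. In the same order, define residuals $\rho_1,\dots,\rho_n$ as

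$$x_1+1,\qquad x_2-x_1,\qquad z_0-2x_2-1,$$

$$f_j-2z_{j-1}+1,\qquad d_j-z_{j-1}+f_j,\qquad w_j-2f_j+1,\qquad z_j-d_j-w_j .$$

Let $q=\frac12\sum_i\varepsilon^i\rho_i^2$. The residuals form a unit lower triangular system of bandwidth two, so the Hessian is positive definite and pentadiagonal. The constrained variables are

$$z_0,\ x_1,\ f_1,\ w_1,\ \dots,\ f_k,\ w_k,$$

each with lower bound $0$. Complete the box using this list. For fixed $\varepsilon$ and large $K$, the rule selects the last wrong variable in the list, since there are only finitely many targets.

Divide the equation $g_i=0$ by $\varepsilon^i$ and let $\varepsilon\to0$. Each target converges to the point where the bound variables are $0$ and each free variable has zero residual. Moreover, $g_i/\varepsilon^i\to\rho_i$. The values quoted below are these limits, and we fix $\varepsilon$ so small that every nonzero limit gives the true sign. The limit value of a variable does not depend on which later variables are bound.

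At every stationary point, $x_1$ is bound and not wrong. We also have the following fact.

$(*)$ *If $z_j=0$ at a stationary point, then all $f_i,w_i$ with $i>j$ are bound and not wrong.*

Indeed, $f_{j+1}$ would equal $-1$ if it were free, so it is bound with residual $1$. The same then holds for $w_{j+1}$, and $z_{j+1}=0$.

The unconstrained minimizer has $z_0=-1$, so the first step binds $z_0$ by Lemma 2.1. By $(*)$, all constrained variables are bound at the first stationary point, and only $z_0$ is wrong. The first iteration frees it and sets $z_0=1$.

Suppose that $z_j=1$, all later constrained variables are bound, and all free constrained variables equal $1$. We claim that the next $I_j=2^{k-j+1}-2$ iterations affect the bound set only in stages after $j$, and leave all constrained variables of those stages free and equal to $1$. This is trivial for $j=k$.

For $j<k$ we have $z_{j+1}=1$, so by induction $I_{j+1}$ iterations occur first. The last wrong variable is then $f_{j+1}$. Freeing it gives $f_{j+1}=1$ and $z_{j+1}=0$ at every target of that iteration. No free variable up to $f_{j+1}$ is bound, because the constrained ones among them are positive at all these targets. By $(*)$, the later stages end up bound and not wrong.

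The last wrong variable is now $w_{j+1}$. Freeing it gives a feasible target with $w_{j+1}=z_{j+1}=1$, and another $I_{j+1}$ iterations follow. Thus $I_j=2I_{j+1}+2$, as claimed. After $1+I_0$ iterations no variable is wrong. ■

The data need only polynomially many bits. By Cramer's rule, all quantities above are ratios of integer polynomials in $\varepsilon$ of polynomial degree and coefficient length, so $1/\varepsilon$ and $K$ can be taken to be $2^{\mathrm{poly}(n)}$.

The starting point heuristic of the variant *PEGAS* [5, Section 4.4] does not remove the difficulty. It makes at most a fixed number $\mu$ of passes, each of which projects the target onto the box and binds the variables at a bound that are not wrong. Replace $z_0$ by nonnegative variables $y_0,\dots,y_\mu=z_0$, with residuals $y_0-2x_2-1$ and $y_i-2y_{i-1}+1$. Every constrained variable is negative in $x(\emptyset)$ and has positive residual at its projection. For small $\varepsilon$, the first pass therefore binds them all. Until $z_0$ is freed, the targets are feasible and only the first bound $y_i$ is wrong. So $z_0$ is still bound when the heuristic ends, even if each pass may free wrong variables, and the same long run follows.

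## 3 Paths as Strings

From now on we consider a sequence of iterations from an arbitrary stationary point, under an arbitrary rule.

### 3.1 The Core and the Chains

The following decomposition is a standard one; compare Kleitman and West [11].

**Lemma 3.1** *A connected graph $G$ has a set $C$ of fewer than $10\ell$ vertices such that all other vertices have degree two and form $m<2\ell$ paths, each joining two distinct vertices of $C$.*

Proof: Take a spanning tree with $\ell$ leaves. At most $2\ell-2$ of its vertices have tree degree other than two, and they divide it into at most $2\ell-3$ paths. Let $C$ contain the vertices within tree distance two of these vertices.

It remains to exclude a nontree edge $vw$ with $v\notin C$. Let the tree path from $v$ to $w$ begin $v,v',v''$. Both $v'$ and $v''$ have tree degree two. If $v''=w$, exchanging $vv'$ for $vw$ gains a leaf. Otherwise, exchanging $v'v''$ for $vw$ gains two leaves and loses at most one. Both cases contradict the maximality of $\ell$. ■

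We call $C$ the *core* and the paths *chains*. Number the vertices of a chain $1,\dots,r$, and its neighbors in the core $0$ and $r+1$. These are its *nodes*.

Change signs locally so that $a_{i,i+1}<0$ for $0\le i\le r$. The block of $A$ on $1,\dots,r$ then has a positive inverse. Hence the solution of

$$a_{i,i-1}\phi_{i-1}+a_{ii}\phi_i+a_{i,i+1}\phi_{i+1}=0\quad(1\le i\le r),\qquad\phi_0=\phi_{r+1}=1,$$

is positive. Let $\psi$ be any vector on the nodes with $g_1=\dots=g_r=0$. Define heights and abscissas by

$$h_i=\frac{x_i-\psi_i}{\phi_i},\qquad \xi_0=0,\qquad \xi_{i+1}-\xi_i=\frac{-1}{a_{i,i+1}\phi_i\phi_{i+1}} .$$

The *string* $h$ is the piecewise linear function through the points $(\xi_i,h_i)$. Substitution shows that $\partial q/\partial h_i$, for $1\le i\le r$, is the slope to the left of $\xi_i$ minus the slope to the right. Therefore

$$q=\tfrac12\sum_{\text{chains}}\int h'(\xi)^2\,d\xi+(\text{a function of }x_C). \tag{5}$$

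Lemma 1.1 now takes a geometric form.

**(M)** *A node $1\le i\le r$ does not rise while the string is strictly concave there, and does not fall while it is strictly convex there.*

The bounds on $h_i$ place an upper and a lower *peg* at $\xi_i$. A node that touches a peg is a *contact*, of upper or lower *type*. At a stationary point the string bends only at contacts. An upper contact is wrong when the bend is strictly concave, and a lower contact when it is strictly convex.

### 3.2 Counting Crossings

A *line* is an affine function $\lambda(\xi)$. We identify it with the point (intercept, slope), and measure sets of lines by area. Let $Z_h(\lambda)$ be the number of sign changes of $h-\lambda$.

Fix $S$ larger than the absolute slope of every feasible string. For a fixed slope $\mu$, the integral of $Z_h$ over all intercepts is $\int|h'-\mu|\,d\xi$. Also $\int_{-S}^S|h'-\mu|\,d\mu=h'^2+S^2$. With (5), this gives a formula of Crofton type. If $x$ and $\hat x$ are feasible and agree on the core, then

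$$q(x)-q(\hat x)=\tfrac12\sum_{\text{chains}}\int_{|\text{slope}|\le S}\big(Z_h(\lambda)-Z_{\hat h}(\lambda)\big)\,d\lambda. \tag{6}$$

Call a node a *barrier* for $\lambda$ during a time interval if $h-\lambda$ never vanishes there. The next lemma is a form of Sturm's principle, which Smillie [12] used for tridiagonal differential equations.

**Lemma 3.2** *For almost every line, the number of crossings between two barriers does not increase from one stationary point to a later one.*

Proof: Discard the lines that meet two nodes at the same time, or meet a node at the start or end of a step. They form a null set. For any other line, the signs at the nodes change one at a time. The count can grow only when a node leaves the side on which both its neighbors lie. That node is then rising at a strictly concave bend or falling at a strictly convex one, contrary to (M). ■

Fix the core values. The lines through a peg or an end of the string cut the plane of lines into at most $2r^2+5r+4\le3(r+1)^2$ open *cells*. At a stationary point, $Z_h$ is constant on each cell and at most $r+1$. We call its value the *count* of the cell. The sum of all counts, over all chains, is at most

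$$\Gamma=3(n+1)^3 .$$

**Theorem 3.3** *If $A$ is positive definite and tridiagonal, every run has at most $3(n+1)^3$ iterations.*

Proof: Make each irreducible block a chain by attaching two end variables frozen at $0$, with coupling $-1$. The ends are barriers for almost every line, so no count ever increases. By (6), every iteration lowers some count. ■

### 3.3 Moving a Node and Bringing It Back

When the ends of a string move, counts may increase. Two further lemmas will let us charge such increases to the objective. The first is a maximum principle.

**Lemma 3.4** *Let $i<j<k$ be nodes. Suppose that at the start of a time interval, $h-\lambda$ has its unique maximum $M_0$ over $[\xi_i,\xi_k]$ at $\xi_j$. Suppose also that $h-\lambda<M_0$ at nodes $i$ and $k$ throughout the interval, and that $h_j$ ends at its starting value. Then $h_j$ is constant during the interval.*

Proof: Let $M$ be the current maximum of $h-\lambda$ over $[\xi_i,\xi_k]$. Let $M_1<M_0$ bound its values at nodes $i$ and $k$. While $M>M_1$, the leftmost maximizer is an interior node with a strictly concave bend, and by (M) it does not rise. So $\max(M,M_1)$ is nonincreasing. Since $M\ge M_0$ at the end, $M=M_0$ throughout.

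The hypotheses also hold for every line $\hat\lambda$ near $\lambda$. Thus the maximum of $h-\hat\lambda$ always equals $M_0+(\lambda-\hat\lambda)(\xi_j)$. If $\xi$ maximizes $h-\lambda$ at some time, it follows that $(\lambda-\hat\lambda)(\xi)\le(\lambda-\hat\lambda)(\xi_j)$ for all nearby $\hat\lambda$. This forces $\xi=\xi_j$, so $h_j=\lambda(\xi_j)+M_0$ at all times. ■

The *outline* of a stationary point lists the core variables that are at bounds, with those bounds, and the first and last contacts of each chain, with their types. The outline determines the core values. To see this, let $J$ contain the other core variables and the chain vertices before the first contact or after the last (all vertices, in a chain without contacts). Then $g_J=0$, the outline gives the values of all neighbors of $J$ outside $J$, and $A_J$ is nonsingular.

For nodes $i<j<k$, the *sag* $\sigma(h)$ is the signed height of node $j$ above the chord joining nodes $i$ and $k$. At a stationary point it is determined by the outline and the nearest contacts on each side of the three nodes. So over all stationary points it takes at most

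$$N=3^{|C|}(2n+1)^{2m+6}=n^{O(\ell)}$$

values.

**Lemma 3.5** *Suppose that during a sequence of iterations, the sag exceeds its initial value by $\delta>0$ at some time. Then these iterations lower $q$ by at least $w\delta^2/(2nN^2)$, where*

$$w=\frac1{\xi_j-\xi_i}+\frac1{\xi_k-\xi_j}.$$

Proof: Let $d=x-\hat x$, and let $e=h-\hat h$ be the difference of the strings. By (5), replacing $e$ with its chord on $[\xi_i,\xi_k]$ lowers $d^TAd$ by

$$\int_{\xi_i}^{\xi_k}(e'-\text{slope of the chord})^2\,d\xi\;\ge\; w\,\sigma(e)^2 .$$

What remains is nonnegative, so $\|x-\hat x\|_A^2\ge w(\sigma(h)-\sigma(\hat h))^2$.

Let $\sigma_0$ be the initial sag. The interval $(\sigma_0,\sigma_0+\delta)$ contains at most $N-1$ stationary values, so it has an open subinterval of length $\delta/N$ that contains none. The sag must cross this subinterval within a single iteration. Apply Lemma 1.1 to that iteration. ■

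## 4 An Upper Bound for Every Graph

We attach a short signature to each stationary point and bound how often one signature can recur. The signature fixes the core and a piece at each end of each string. These pieces limit which lines can gain crossings. The key point is that when those lines have area $H$, admitting new crossings costs a definite fraction of $H$ in the objective.

### 4.1 Signatures

At a stationary point, scan the contacts of a chain from one end. Group them into *blocks*, which are maximal sequences of consecutive scanned contacts of one type. Stop as soon as either of the following occurs.

* **(a)** The last three contacts have the same type, and the middle one is wrong.
* **(b)** A fifth block begins.

The *scanned part* of the string runs from the end to the last scanned contact. If the scan never stops, it is the whole string. Record why the scan ended, and the first and last contacts of each block, with their types. In case (a), also record the wrong middle contact. At most eleven contacts are recorded.

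The *signature* consists of the outline and the records from both ends of every chain. There are $n^{O(\ell)}$ signatures.

**Lemma 4.1** *The signature determines the core values and all scanned parts.*

Proof: The outline gives the core values, and hence the outermost segments. No contact strictly between two successive recorded contacts is wrong, since it would have caused a stop of kind (a) and been recorded. So between these contacts the string satisfies the optimality conditions for minimizing $\int h'^2$ between the pegs, with fixed endpoints. That minimizer is unique. ■

### 4.2 Anchors

Fix a signature. An *excursion* is the part of the run between two consecutive stationary points with this signature. If the two scanned parts of a chain cover its string, the string is the same at all these points. It contributes nothing to (6), and we ignore it. In each remaining chain both scans stop, and the scanned parts are disjoint. We consider each end separately, reflecting the string when convenient.

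**Case (a).** Let the last three contacts be upper contacts $i<j<k$, and let $\lambda$ be the line through the pegs at $i$ and $k$. Then $h-\lambda$ has a unique positive maximum at $j$, and by feasibility it is never positive at $i$ or $k$. By Lemma 3.4, node $j$ does not move during any excursion. It is a barrier for almost every line.

**Case (b).** Let $P$ be the set of lines that pass between the two pegs at every chain vertex of the scanned part. This is a compact convex polygon, possibly empty. Let $H$ be its area. A line outside $P$ passes above an upper peg or below a lower peg, so it has a permanent barrier in the scanned part. If $H>0$, we call the end *open*. In that case $P$ is a union of cells, up to a null set.

**Lemma 4.2** *Every open end has a contact in its scanned part, called its anchor, such that any excursion in which the anchor moves lowers $q$ by at least $H/(8nN^2)$.*

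Proof: For a scanned vertex $i$, let $W_i$ be the length of the interval $\{\lambda(\xi_i):\lambda\in P\}$. The map $\lambda\mapsto(\lambda(\xi_i),\lambda(\xi_j))$ multiplies areas by $|\xi_i-\xi_j|$, so $H\le W_iW_j/|\xi_i-\xi_j|$ for $i\ne j$.

By a theorem of Minkowski [3], the distance from the centroid of a planar convex body to any supporting line is at least one third of the corresponding width. We can therefore choose $\lambda_0$ near the centroid of $P$ that passes at distance at least $W_i/4$ from both pegs at each scanned vertex $i$. We may also assume that it is not parallel to any line through two pegs. For a scanned contact $i$, let $d_i$ be the vertical distance from its peg to $\lambda_0$. Then

$$H\le\frac{16\,d_id_j}{|\xi_i-\xi_j|}. \tag{7}$$

Choose contacts $i_1<\dots<i_5$, one from each block. We may assume that their types are upper, lower, upper, lower, upper. The function $h-\lambda_0$ is positive at upper contacts and negative at lower ones, and it takes different values at different contacts. Its maximum between $i_2$ and $i_4$ is therefore attained at a unique upper contact. Take this contact as $i_3$, and let it be the anchor. By Lemma 4.1, these choices depend only on the signature.

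Suppose the anchor moves during an excursion. It returns to its peg, so by Lemma 3.4 there is a time when $h-\lambda_0\ge d_{i_3}$ at $i_2$ or at $i_4$. By symmetry, assume it is at $i_2$. Then node $i_2$ has risen by at least $\delta=d_{i_2}+d_{i_3}$. Nodes $i_1$ and $i_3$ began at upper pegs and cannot have risen. So the sag of $(i_1,i_2,i_3)$ has grown by at least $\delta$. By (7),

$$w\delta^2\ge\frac{4d_{i_2}d_{i_3}}{\xi_{i_3}-\xi_{i_2}}\ge\frac H4 .$$

Lemma 3.5 completes the proof. ■

### 4.3 Counting the Excursions

**Theorem 4.3** *Suppose $A$ is positive definite and its graph is connected, with at most $\ell$ leaves in any spanning tree. From any stationary point, and under any rule for selecting the wrong variable to free, there are at most $n^{O(\ell^2)}$ iterations. The implied constant is absolute.*

Proof: Fix a signature. Number its open ends $1,\dots,p$ so that their polygons $P_i$ have areas $H_1\ge\dots\ge H_p$. Here $p\le2m<4\ell$. For $1\le j\le p+1$, a *$j$-sequence* is a sequence of consecutive excursions during which anchors $1,\dots,j-1$ do not move. Let $M_j$ be the greatest length of a $j$-sequence. The signature occurs at most $M_1+1$ times.

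Call a cell of a chain *protected* if it lies in no polygon $P_i$ with $i\ge j$ that belongs to this chain. During a $j$-sequence, almost every line in a protected cell has a barrier in each scanned part. At each end, this barrier is the fixed node of case (a), a peg that excludes the line from the polygon, or an anchor that does not move.

Outside the two barriers, the string is the same before and after each excursion. Between them, Lemma 3.2 applies. Hence no excursion of the sequence increases a protected count, and so at most $\Gamma$ excursions change one.

For $j=p+1$, all cells are protected. Every excursion lowers $q$, and by (6) it changes some count. Thus $M_{p+1}\le\Gamma$.

For $j\le p$, remove the excursions that change a protected count. At most $\Gamma+1$ pieces remain. Within one piece, only lines in $P_j,\dots,P_p$ contribute to (6), and every count lies between $0$ and $n$. The piece therefore lowers $q$ by at most

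$$\tfrac12n(H_j+\dots+H_p)\le\tfrac12npH_j .$$

By Lemma 4.2, at most $4pn^2N^2$ of its excursions move anchor $j$. Removing these as well leaves $(j+1)$-sequences. Consequently

$$M_j+1\le(\Gamma+1)(4pn^2N^2+1)(M_{j+1}+1),$$

and so

$$M_1+1\le(\Gamma+1)^{p+1}(4pn^2N^2+1)^p=n^{O(\ell^2)} .$$

Multiplying by the number of signatures proves the theorem. ■

**Corollary 4.4** *Let $\mathcal G$ be a minor-closed class of graphs. If $\mathcal G$ omits some star, then $T(G)$ is bounded by a polynomial in $n$ on $\mathcal G$. Otherwise, for every $n\ge5$, it contains an $n$-vertex graph with $T(G)\ge2^{\lfloor(n-1)/4\rfloor}$.*

Proof: Contracting the internal vertices of a tree gives a star with the same number of leaves. So if a star is omitted, $\ell$ is bounded on all components of graphs in $\mathcal G$. An iteration moves only the component that contains the freed variable, and we apply Theorem 4.3 to each component. If no star is omitted, apply Theorem 2.3 to the star on $n$ vertices. ■

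## 5 Conclusion

For positive definite problems, the fill governs the cost of a step of *GSA*, while the maximum leaf number governs the length of its longest run. Among minor-closed classes, the finite termination theorem of [5] can be strengthened to a polynomial bound for all selection rules exactly when a star is omitted. By Lemma 3.1 and Theorem 2.3, exponential runs exist on every connected pattern in which a fixed fraction of the vertices have degree other than two. This includes the usual two- and three-dimensional meshes.

Several questions remain. For fixed $\ell$, the best exponent of $n$ lies between $\Omega(\ell)$ and $O(\ell^2)$. For the largest gradient rule we have located the threshold in bandwidth, but we have not classified all graphs. Our examples are badly scaled, so they do not rule out better bounds in terms of the condition number. Finally, Theorem 4.3 covers the main loops of *GSA*, *PSA* and *PEGAS* in [5], which free one variable at a time. It does not cover indefinite Hessians or the variants that free many variables at once.
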